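# Information states and the size of tight non-anticipativity formulations for multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** For multistage stochastic programs with endogenous observation of uncertainty, the smallest sets of non-anticipativity constraints that give a valid model are known. We ask how large a continuous formulation of non-anticipativity must be if it is *tight*, that is, exact for all linear objectives in which observations have nonnegative cost. Take any set of $n$ scenarios on $\mu$ sources of uncertainty, and let $N$ be the number of information states to which observations can lead. If a bounded number of sources may be observed per stage, dynamic programming gives a tight linear formulation of size $N$, up to polynomial factors. We prove that this is essentially optimal for every scenario set. With more than $2\mu$ stages and at least $n$ decision variables per stage and scenario, every tight formulation has at least $N^{1-\varepsilon}/n^{c(\varepsilon)}$ constraints. This holds for any limit on observations, and even if auxiliary variables and second-order cone constraints are allowed. For cross products of $K$-valued sources, with $K$ fixed and sufficiently many stages and decision variables (polynomial in $\mu$), we determine the exponent for every limit on observations. With no limit it is that of $(K+2)^\mu$, which for binary sources is the square of the number of scenarios.

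**Keywords** Stochastic programming · Endogenous uncertainty · Non-anticipativity · Extended formulations

## 1 Introduction

In many planning problems, an uncertain parameter is revealed only when a decision is taken to reveal it: a field is drilled, a drug is tested, or a block of ore is mined. The information available at each stage then depends on earlier decisions. Deterministic equivalent models express this through conditional non-anticipativity constraints (NACs), which force the decisions in two scenarios to agree until something that tells them apart has been observed. There is one family of such big-M constraints for each pair of scenarios.

Much work has gone into deciding which NACs can be omitted. Goel and Grossmann [9], Colvin and Maravelias [6], and Gupta and Grossmann [10] exploit the structure of the application or of the scenario set. Boland, Dumitrescu, Froyland and Kalinowski [3] treat arbitrary scenario sets. They characterize the sufficient sets of scenario pairs, called *generators*, and show that a greedy algorithm finds a smallest one. Related methods, and extensions to mixed and gradually revealed uncertainty, appear in [2,5,12]. Other representations of endogenous uncertainty are developed in [11,16].

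Generators settle when a model has the right integer solutions. They do not say how well its relaxation describes those solutions, which is what a branch-and-bound method depends on. With exogenous uncertainty the issue does not arise, since the NACs are linear equations. With endogenous observation, one would like to replace the big-M constraints by a small system that is equally exact. We ask for which scenario sets this is possible, and how small the system can be.

One such system comes from dynamic programming over the *information states*, the sets of scenarios that can remain possible after some observations. Its construction is standard [14,15]. Our main contribution is to show that, in the following two settings, nothing substantially smaller exists.

The first is an arbitrary set of $n$ scenarios on $\mu$ sources, with $N$ information states. If there are more than $2\mu$ stages and at least $n$ decision variables per stage and scenario, every tight formulation has size at least $N^{1-\varepsilon}/n^{c(\varepsilon)}$ (Theorem 2). When a bounded number of sources may be observed per stage, this matches the dynamic program. In that case *a family of scenario sets has tight formulations of polynomial size exactly when it has polynomially many information states*. The bound also determines the size for uniformly sampled binary scenarios when $\mu$ is a fixed power of $n$.

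The second is the cross product of $\mu$ sources with a fixed number $K$ of values each. Here a loss of $n^c$ would be too large, and we give a separate argument that works for every limit on observations (Theorem 1). Consider, for example, binary sources, no limit, three stages and a sufficiently large polylogarithmic number of decision variables. The NACs for $\frac12 n\log_2 n$ scenario pairs give a valid model [3,10], but a tight formulation needs $n^{2-\varepsilon}$ constraints. Thus tightness brings back the quadratic growth that NAC reduction removes.

Our lower bounds use the covering method of Yannakakis [20], applied to squares of affine functions as in Fiorini et al. [8] and Kaibel and Weltge [13]. Those papers treat the full cube. Combining their bounds with Sauer's lemma [18] would give only $N^{\Omega(1/\log n)}$ here, which cannot distinguish polynomial from quasi-polynomial size. We therefore prove the covering estimate that we need in the appendix. Bounds for semidefinite formulations follow from recent work of Pelleriti and Pokutta [17]. The earlier result closest in spirit is that of Aboulker et al. [1], who show that dynamic programming is optimal, up to a constant in the exponent, for correlation polytopes of graphs in a proper minor-closed class.

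## 2 The model

We use the generic model of [3], with a limit on the number of observations per stage. Write $[k]=\{1,\dots,k\}$. The sources of uncertainty are indexed by $[\mu]$. The scenario set $\mathcal S$ has $n\ge2$ elements, with distinct realization vectors $\theta^s=(\theta^s_i)_{i\in[\mu]}$. The differentiator set of $r$ and $s$ is $\mathcal D(r,s)=\{i:\theta^r_i\ne\theta^s_i\}$.

There are $T$ stages. At stage $t$ of scenario $s$ there are $L\ge1$ decisions $\phi^s_{l,t}$, $l\in[L]$. For $t<T$, the variable $q^s_{i,t}$ indicates that source $i$ is observed between stages $t$ and $t+1$. Hence
$$\beta^s_{i,t}=\sum_{t'<t}q^s_{i,t'}$$
indicates that $i$ has been observed by stage $t$. Let $b\in[\mu]$ be the limit on observations. The generic model has $b=\mu$, and the Hangman model of [3] has $b=1$.

**Definition 1** A *policy* is a binary vector $(q,\phi)$ such that $\beta^s_{i,T}\le1$ and $\sum_iq^s_{i,t}\le b$ for all indices, and such that for all $r,s,t$,
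$$\sum_{i\in\mathcal D(r,s)}\beta^s_{i,t}=0\quad\Longrightarrow\quad \phi^r_t=\phi^s_t\ \text{ and, if } t<T,\ q^r_t=q^s_t. \tag{1}$$
The convex hull of the policies is denoted by $P$.

Allowing $\phi$ to take values in $[0,1]$ gives the same convex hull. The usual linearization of (1) for $\phi$ is
$$\phi^r_{l,t}-\phi^s_{l,t}\le\sum_{i\in\mathcal D(r,s)}\beta^s_{i,t}. \tag{2}$$
As in [3], we study non-anticipativity by itself. The further constraints of a particular application are not part of $P$.

**Definition 2** A *formulation* of a set $R$ is a system of linear equations and second-order cone constraints whose solution set is mapped onto $R$ by an affine map. Its *size* is the number of cone constraints, each of which may have any dimension. It is *linear* if all cones have dimension one, so that the cone constraints are linear inequalities. It is *ideal* if $R=P$, and *tight* if
$$R+U=P+U,\qquad\text{where } U=\{(q,0):q\ge0\}.$$

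Every ideal formulation is tight. A tight formulation gives the correct minimum of every linear objective with nonnegative coefficients on $q$. For linear formulations this property is equivalent to tightness.

**Definition 3** An *information state* is a set of the form $\{r\in\mathcal S:\theta^r_i=\theta^s_i\text{ for all }i\in A\}$, where $s\in\mathcal S$ and $A\subseteq[\mu]$. A *move* is a pair $(C,B)$, where $C$ is an information state and $B$ is a possibly empty set of at most $b$ sources, none of which is constant on $C$. We write $N$ for the number of distinct information states and $M$ for the number of moves.

Clearly $N\le M\le(\mu+1)^bN$. The states can be listed in time polynomial in $n$, $\mu$ and $N$, by starting from $\mathcal S$ and splitting on one source at a time.

For a given policy, let $C_t(s)$ be the set of scenarios $r$ that satisfy the condition in (1). This is an information state. If $r\in C_t(s)$, then $r\in C_{t'}(s)$ for all $t'<t$. So $\beta^r_t=\beta^s_t$, and hence $C_t(r)=C_t(s)$. The sets $C_t(s)$ therefore partition $\mathcal S$, and we call them the *classes* at stage $t$.

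*Example* Let the scenarios be $0,1,\dots,\mu$. First suppose that $\theta^s_i=1$ if $i\le s$, and $\theta^s_i=0$ otherwise, as when each test compares an unknown grade with a threshold. The information states are the intervals, so $N=n(n+1)/2$. Next suppose that $\theta^s_i=1$ if $i=s$, and $\theta^s_i=0$ otherwise, as when at most one of $\mu$ sites holds a deposit. The states are the singletons and the sets containing scenario $0$, so $N=2^\mu+\mu$. In both cases a minimum generator has $n-1$ pairs, forming a path and a star respectively. Theorem 2 will show that the sizes of their tight formulations differ exponentially.

## 3 Upper and lower bounds on the size of a formulation

### 3.1 Information states suffice

The following is the usual passage from a dynamic program to a linear program [14,15]. For a move $(C,B)$, let $C/B$ be the partition of $C$ according to the values of the sources in $B$. Consider the system
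$$
\begin{aligned}
&\pi_{1,\mathcal S}=1,\qquad \pi_{1,C}=0 &&(C\neq\mathcal S),\\
&\sum_B\lambda_{t,C,B}=\pi_{t,C},\qquad \pi_{t+1,C'}=\sum_{(C,B):\,C'\in C/B}\lambda_{t,C,B} &&(t<T),\\
&\lambda_{t,C,B}\ge0,\qquad 0\le\nu_{t,C,l}\le\pi_{t,C},
\end{aligned}\tag{3}
$$
together with the map
$$q^s_{i,t}=\sum_{(C,B):\,s\in C,\ i\in B}\lambda_{t,C,B},\qquad \phi^s_{l,t}=\sum_{C\ni s}\nu_{t,C,l}.\tag{4}$$

**Proposition 1** *The system (3)–(4) is a tight linear formulation of size at most $T(M+2LN)$. If $\mathcal S$ is a cross product of sets with at least two elements each, it is ideal.*

*Proof* Call a policy *irredundant* if it never observes a source that is constant on the current class. Each irredundant policy gives a binary solution of (3), by recording its classes, moves and decisions.

Conversely, take a solution of (3). Independently for each $(t,C)$ with $\pi_{t,C}>0$, set decision $l$ to one with probability $\nu_{t,C,l}/\pi_{t,C}$. If $t<T$, also select $B$ with probability $\lambda_{t,C,B}/\pi_{t,C}$. Following these choices from the initial class $\mathcal S$ gives a random irredundant policy. A class at stage $t+1$ lies in exactly one class at stage $t$, and the choices at stage $t$ are independent of earlier ones. By induction, $C$ is a class at stage $t$ with probability $\pi_{t,C}$. The mean of the random policy is therefore (4).

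So (3)–(4) describes the convex hull of the irredundant policies. Deleting the redundant observations from a policy changes none of its classes and can only decrease $q$. This proves tightness. In a cross product as in the statement, every policy is irredundant. □

### 3.2 A criterion for lower bounds

Call an affine function $g(q,\phi)$ *admissible* if it is nonnegative on $P$ and has nonnegative coefficients on $q$. Let $P_g$ be the convex hull of the vectors $\phi$ of those policies that satisfy $g=0$.

**Lemma 1** *If $g$ is admissible, then every tight formulation yields a formulation of $P_g$ of the same size.*

*Proof* Add the equation $g=0$ and project onto $\phi$. The function $g$ is nonnegative on $R+U=P+U$ and does not increase when $q$ decreases. Hence a point of either $R$ or $P$ with $g=0$ can be replaced by a point of the other set that has $g=0$ and the same $\phi$. □

Let $\mathcal L_d$ be the set of functions $\ell(x)=a\cdot x-a_0$ on $\{0,1\}^d$ with $a\in\mathbb Z^d_{\ge0}$ and $a_0\in\mathbb Z$. The next result is proved in the appendix.

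**Proposition 2** *For each $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Let $\emptyset\ne F\subseteq\{0,1\}^d$, and let $\mathcal X$ be a family of subsets of $F$. Suppose that whenever $\ell\in\mathcal L_d$, $x\in F$ and $\ell(x)=1$, some member of $\mathcal X$ contains $x$ and contains no zero of $\ell$. Then $|\mathcal X|\ge|F|^{1-\varepsilon}/(2d)^c$.*

For linear formulations, the following deduction is Yannakakis's covering argument [20]. Zero patterns were used to bound formulations over products of small cones by Fawzi and Parrilo [7].

**Lemma 2** *Let $P'$ be a polytope containing points $z(x)$, $x\in F$, where $\emptyset\neq F\subseteq\{0,1\}^d$. Suppose that for each $\ell\in\mathcal L_d$ some face of $P'$, possibly empty, contains $z(x)$ exactly when $\ell(x)=0$. Then the size $\rho$ of any formulation of $P'$ satisfies*
$$2d\rho+1\ge|F|^{1-\varepsilon}/(2d)^c,$$
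*with $\varepsilon$ and $c$ as in Proposition 2.*

*Proof* Choose a feasible preimage $\hat z(x)$ of each $z(x)$. For a feasible point $\hat z$, let $\Phi_j(\hat z)$ be the smallest face of the $j$th cone that contains the vector appearing in the $j$th constraint. This face is the apex, a boundary ray, or the whole cone.

For each $j$, give distinct labels from $\{0,1\}^d$ to the boundary rays that occur among the faces $\Phi_j(\hat z(x))$. For $i\in[d]$ and $v\in\{0,1\}$, let $X_{j,i,v}$ consist of those $x$ for which $\Phi_j(\hat z(x))$ is either the whole cone or a ray whose label has $i$th bit $v$. We show that these $2d\rho$ sets, together with $F$, satisfy the hypothesis of Proposition 2.

Let $\ell(x)=1$. If $\ell$ has no zero in $F$, use the set $F$. Otherwise let $\bar z$ be the average of $\hat z(y)$ over the zeros $y\in F$. Then $\Phi_j(\hat z(y))\subseteq\Phi_j(\bar z)$ for every zero $y$ and every $j$.

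Suppose that also $\Phi_j(\hat z(x))\subseteq\Phi_j(\bar z)$ for every $j$. Then the segment from $\hat z(x)$ to $\bar z$ can be extended beyond $\bar z$ while remaining feasible. The image of $\bar z$ lies in the face of $P'$ associated with $\ell$, so $z(x)$ lies in that face too. This is a contradiction.

Hence the containment fails for some $j$, and $\Phi_j(\bar z)$ is the apex or a labelled ray. In the first case, take any set $X_{j,i,v}$ containing $x$. In the second, choose $i$ and $v$ so that $x\in X_{j,i,v}$ while the label of $\Phi_j(\bar z)$ has $i$th bit $1-v$. In both cases the chosen set contains no zero of $\ell$. □

## 4 Ideal formulations for cross product scenario sets

Let the realization vectors be all elements of $[K]^\mu$, where $K\ge2$. To specify a move, choose $B$, and then either leave each remaining source unobserved or assign it a value. Thus
$$N=(K+1)^\mu,\qquad M=\sum_{j=0}^b\binom\mu j(K+1)^{\mu-j}.\tag{5}$$
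In particular, $M=(K+2)^\mu$ when $b=\mu$.

**Theorem 1** *The cross product $[K]^\mu$ has an ideal linear formulation of size at most $T(2L+1)M$. For each $K\geq 2$ and $\varepsilon\in(0,1)$ there is a constant $c$ such that, if $\mu\ge c$, $b\in[\mu]$, $T\ge\lceil\mu/b\rceil+2$ and $L\ge\mu^c$, then every tight formulation has size at least $M^{1-\varepsilon}$.*

The first step is to show that, on a suitable face, non-anticipativity forces the decisions to equal products of the observation indicators.

**Lemma 3** *For the cross product $[K]^\mu$, let $k\geq 1$ and $L\ge k(K\mu+1)^k$. There is an admissible $g$ with the following properties.*

1. *For every policy $(q,\phi)$ there is a policy $(q,\phi')$ with $g=0$.*
2. *For each $s$ and $t$, every polynomial of degree at most $k$ in $\beta^s_t$ agrees, on the policies with $g=0$, with an affine function of $\phi$.*

*Proof* Index decision variables by the triples $(J,v,j)$, where $J\subseteq[\mu]$, $1\le|J|\le k$, $v\in[K]^J$ and $j\in[|J|]$. Let $g_1$ be the sum of all variables $\phi^s_{(J,v,j),t}$ for which $\theta^s$ agrees with $v$ in fewer than $j$ positions.

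Consider a policy with $g_1=0$, and suppose that $\phi^s_{(J,\theta^s_J,j),t}=1$. Obtain $r$ from $s$ by changing the value of every source not yet observed at stage $t$. Then $r\in C_t(s)$, so the same decision equals one under $r$. Since $g_1=0$, at least $j$ sources of $J$ have been observed. Consequently
$$\sum_{i\in J}\beta^s_{i,t}-\sum_{j=1}^{|J|}\phi^s_{(J,\theta^s_J,j),t}\ge0,\tag{6}$$
and equality implies
$$\phi^s_{(J,\theta^s_J,|J|),t}=\prod_{i\in J}\beta^s_{i,t}.$$

Let $g_2$ be the sum of the left-hand sides of (6) over $s$, $t$ and $J$. For a sufficiently large constant $W$, the function $g=Wg_1+g_2$ is admissible, and it vanishes on a policy only if $g_1=g_2=0$. This proves the second property.

For the first, set the decision $(J,v,j)$ to one exactly when at least $j$ sources of $J$ have been observed and found to agree with $v$. Set all other decisions to zero. □

*Proof of Theorem 1* The upper bound is Proposition 1. For the lower bound, fix a positive integer $h$ with $(h+1)^{1/h}\le3^{\varepsilon/3}$, and apply Lemma 3 with $k=2h+1$. We reserve source $\mu$ as a marker, and partition $[\mu-1]$ into at most $\mu/h+1$ blocks $I_e$, each of size at most $h$.

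A *configuration* is a triple $(A,v,B)$, where $A$ and $B$ are disjoint subsets of $[\mu-1]$, $v\in[K]^A$ and $|B|\le b-1$. Comparing terms with (5), the number of configurations is
$$\sum_{j=0}^{b-1}\binom{\mu-1}{j}(K+1)^{\mu-1-j}\ge\frac{M}{\mu+K+1}.$$
Choose integers $k_e$ so that as many configurations as possible have $|A\cap I_e|=k_e$ for all $e$, and retain only these. Since $M\ge3^\mu$, the number retained is at least
$$\frac{M^{1-\varepsilon/3}}{(h+1)(\mu+K+1)}.\tag{7}$$

Write $\alpha^s=\beta^s_{T-1}$, $\gamma^s=\beta^s_T$ and $\kappa^s=\gamma^s_\mu$. By Lemma 3, the equation
$$\sum_s\Big(\alpha^s_\mu+\sum_e\Big(\sum_{i\in I_e}\alpha^s_i-k_e\Big)^2\Big)=0$$
defines a face of $P_g$. Within this face the expression
$$\sum_s(1-\kappa^s)\Big(\sum_{i<\mu}\gamma^s_i-\sum_ek_e\Big)$$
is nonnegative, and it is again affine in $\phi$. Let $G$ be the face on which it vanishes. For the policies on $G$,
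$$\kappa^s=0\quad\Longrightarrow\quad\gamma^s=\alpha^s.\tag{8}$$

For such a policy, define a binary vector $x(s)$ with coordinates
$$x_{e,u}(s)=\prod_{i\in I_e:\ u_i\ne\theta^s_i}(1-\alpha^s_i)\quad(u\in[K]^{I_e}),\qquad x_i(s)=\gamma^s_i\quad(i<\mu).$$
Its length is $d\le\mu(K^h+1)$. The coordinate $x_{e,u}(s)$ says whether the outcome $u$ for block $e$ is still possible at stage $T-1$. Both $x(s)$ and $\kappa^s$ depend on $s$ only through the class $C_{T-1}(s)$.

*Claim.* For each $\ell\in\mathcal L_d$, the nonnegative function $f_\ell=\sum_s\kappa^s\,\ell(x(s))^2$ agrees with an affine function of $\phi$ for all policies on $G$.

To see this, expand the square. Terms that involve no coordinate $x_{e,u}$ have degree at most three in $\gamma^s$, so Lemma 3 applies. Terms that involve no coordinate $x_i$ have the form $\kappa^sf(\alpha^s)$, where $f$ has degree at most $2h$. By (8),
$$\kappa^sf(\alpha^s)=f(\alpha^s)-(1-\kappa^s)f(\gamma^s),$$
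and Lemma 3 applies to both terms on the right.

The mixed terms involve two different stages, and we treat them by averaging. In the class $C_{T-1}(s)$, the proportion of scenarios whose block $e$ equals $u$ is $K^{k_e-|I_e|}x_{e,u}(s)$. Summing class by class gives
$$\sum_s\kappa^sx_i(s)\,x_{e,u}(s)=K^{|I_e|-k_e}\sum_{s:\ \theta^s_{I_e}=u}\kappa^s\gamma^s_i.$$
Lemma 3 applies to the right-hand side, which proves the claim.

With each retained configuration $(A,v,B)$ associate the following policy. Observe $A$ in every scenario by stage $T-1$, which is possible since $T-2\ge\lceil\mu/b\rceil$. Then observe $B\cup\{\mu\}$ on the class $C=\{s:\theta^s_A=v\}$, and observe nothing elsewhere. Choose $\phi$ so that $g=0$.

This policy lies on $G$. If $x$ is the common value of $x(s)$ for $s\in C$, then $f_\ell=|C|\,\ell(x)^2$. The vector $x$ determines $A$, $v$ and $A\cup B$, so distinct configurations give distinct vectors. Let $F$ be the set of these vectors. The faces of $G$ given by $f_\ell=0$ satisfy the hypothesis of Lemma 2.

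Apply Lemmas 1 and 2, the latter with $\varepsilon/3$. By (7), the size $\rho$ of a tight formulation satisfies
$$2d\rho+1\ge M^{1-2\varepsilon/3}/\mu^{O(1)},$$
where the implied constant depends only on $K$ and $\varepsilon$. Since $M\ge3^\mu$, this gives $\rho\ge M^{1-\varepsilon}$ for large $\mu$. □

*Remark 1* A minimum generator for $[K]^\mu$ has $\mu(K-1)K^{\mu-1}$ pairs [3], which is $O(n\log n)$. Under the hypotheses of Theorem 1, with $T$ and $L$ polynomial in $\mu$, the size of a smallest tight formulation has exponent $\log_K(K+1)$ in $n$ when $b$ is fixed, and $\log_K(K+2)$ when $b=\mu$, up to the factor $1-\varepsilon$. For binary sources these exponents are $1.58\ldots$ and $2$.

## 5 Dynamic programming is nearly optimal when observations per stage are bounded

We now drop all assumptions on the scenario set. The main idea is to make the big-M constraints (2) tight between one scenario and all the others. One decision then becomes the indicator vector of an information state, and any state containing the chosen scenario can arise in this way.

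**Theorem 2** *For each $\varepsilon\in(0,1)$ there is a constant $c$ such that the following holds for every scenario set and every $b\in[\mu]$. If $T>2\mu$ and $L\ge n$, then the minimum size $\rho^*$ of a tight formulation satisfies*
$$\frac{N^{1-\varepsilon}}{n^c}\ \le\ \rho^*\ \le\ T\big((\mu+1)^b+2L\big)N.$$
*The upper bound is attained by a linear formulation.*

*Proof* The upper bound follows from Proposition 1. For the lower bound, choose a scenario $s_0$ that belongs to at least $N/n$ information states. Let $F\subseteq\{0,1\}^{\mathcal S}$ be the set of indicator vectors of these states.

Put $t=\mu+1$, so that $t<T$, and write $\psi^s=\phi^s_{1,t}$. Define
$$g=(1-\psi^{s_0})+\sum_{s\ne s_0}\Big(\sum_{i\in\mathcal D(s_0,s)}\beta^s_{i,t}+\psi^s-\psi^{s_0}\Big)+\sum_i\sum_{t'\ge t}q^{s_0}_{i,t'}.$$
Each summand is nonnegative on $P$, the middle ones by (2). Hence $g$ is admissible.

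Consider a policy with $g=0$. Then $\psi^{s_0}=1$ and
$$\psi^s=1-\sum_{i\in\mathcal D(s_0,s)}\beta^s_{i,t},$$
so $\psi$ is the indicator vector of $C_t(s_0)$. Nothing further is observed under $s_0$, so $C_T(s_0)=C_t(s_0)$.

Index $n$ of the decisions at stage $T$ by the scenarios, and for $r\ne s$ put
$$w_{rs}=1-\phi^r_{r,T}+\phi^s_{r,T}.$$
This is always nonnegative, and it equals one if $r$ and $s$ are in the same final class. Every policy with $g=0$ therefore satisfies
$$w_{rs}\ge\psi^r\psi^s.\tag{9}$$
For $\ell(x)=a\cdot x-a_0$ in $\mathcal L_n$, define
$$f_\ell=\sum_{r\ne s}a_ra_sw_{rs}+\sum_s(a_s^2-2a_0a_s)\psi^s+a_0^2,$$
where the first sum is over ordered pairs. This is an affine function of $\phi$. Since $a\ge0$, inequality (9) gives $f_\ell\ge\ell(\psi)^2\ge0$ for all policies with $g=0$. Thus $f_\ell=0$ defines a face of $P_g$.

It remains to construct the points required by Lemma 2. Let $x\in F$ be the indicator vector of $C=\{s:\theta^s_A=\theta^{s_0}_A\}$, and consider the following policy.

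1. Observe the sources of $A$ one at a time, stopping as soon as an outcome differs from that in $s_0$. This is complete by stage $t$, when $C$ is a class. Set $\psi=x$.
2. From stage $t$ onwards, observe nothing on $C$. Outside $C$, observe all remaining sources, one per stage. There is time for this because $T-t\ge\mu$.
3. Set $\phi^s_{r,T}=1$ exactly when $r\in C_T(s)$. Set all decisions not yet specified to zero.

By stage $t$, each $s\notin C$ has observed exactly one source of $\mathcal D(s_0,s)$, and each $s\in C$ has observed none. Hence $g=0$. The final classes are $C$ and singletons, so (9) holds with equality for all $r\ne s$. It follows that $f_\ell=\ell(x)^2$ at this policy.

Lemmas 1 and 2 now give
$$2n\rho^*+1\ge(N/n)^{1-\varepsilon}/(2n)^{c'}$$
for some $c'=c'(\varepsilon)$. We have $\rho^*\ge1$, since equations alone cannot give a decision the range $[0,1]$. As $n\ge2$, the result follows. □

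Taking $\varepsilon=1/2$, $T=2\mu+1$ and $L=n$, and using Proposition 1 for the converse, gives the following characterization.

**Corollary 1** *Fix $b$. A family of scenario sets has tight formulations of size polynomial in $n$, $\mu$, $T$ and $L$, for all $T$ and $L$, if and only if $N$ is bounded by a polynomial in $n$ and $\mu$. The condition remains necessary when $b=\mu$.*

*Remark 2* Decision variables can be traded for stages. The lower bound holds with $L=1$ if $T\ge2\mu+n$, since the $n$ final decisions in the proof can be placed at $n$ different stages after all observations have been made.

Sample average approximation [19] replaces a cross product by a random subset. Theorem 2 determines the size of a tight formulation for uniform binary samples. Logarithms below are to base two.

**Corollary 2** *Fix $b$ and $\gamma>0$. Let $\mu=\lceil n^\gamma\rceil$, $T=2\mu+1$ and $L=n$, and draw $n$ scenarios independently and uniformly from $\{0,1\}^\mu$. With probability tending to one as $n\to\infty$, they are distinct and $\rho^*=\mu^{(1+o(1))\log n}$.*

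*Proof* Two scenarios coincide with probability at most $n^22^{-\mu}$. By Theorem 2 it suffices to prove the stated estimate for $N$.

Fix $\varepsilon\in(0,1)$ and let $k=\lfloor(1-\varepsilon)\log n\rfloor$. The probability that some assignment to $k+1$ sources matches no scenario is at most $(2\mu)^{k+1}\exp(-n2^{-k-1})=o(1)$. If every such assignment is matched, then the assignments to $k$ sources define distinct states. Hence $N\ge\binom\mu k=\mu^{(1-o(1))k}$.

For the upper bound, consider the states with $j$ scenarios and exactly $k$ constant sources, for any $j$ and $k$. Their expected number is at most
$$\min\{n^j,\ (2\mu)^k,\ n^j(2\mu)^k2^{-jk}\}\le(2\mu)^{\log n}.$$
Indeed, the first term suffices if $j\le\log(2\mu)$, and the second if $k\le\log n$. Otherwise the third suffices, because $(j-\log(2\mu))(k-\log n)>0$. Summing over $j$ and $k$ and applying Markov's inequality completes the proof. □

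The face used in Theorem 2 also limits what semidefinite programming can achieve. A semidefinite formulation is defined as in Definition 2, with one linear matrix inequality in place of the cone constraints. We use the following result of Pelleriti and Pokutta [17, Main Theorem 4]. There is $c_0>0$ such that, for every sufficiently large $v$, some graph on $v$ vertices has a stable set polytope whose semidefinite formulations all have matrix order at least $\exp(c_0v)$.

**Corollary 3** *There is an absolute constant $c>0$ such that, under the hypotheses of Theorem 2, every tight semidefinite formulation has matrix order at least $cN^{c/\log n}$.*

*Proof* We keep the notation of the proof of Theorem 2. By Sauer's lemma [18], there is a set $Y$ of $v$ scenarios with $(n+1)^v\ge|F|\ge N/n$ such that $F$ projects onto $\{0,1\}^Y$. Given a graph on $Y$, take the face of $P_g$ on which $w_{rs}=0$ for all edges $\{r,s\}$. By (9), every policy on this face has $(\psi^s)_{s\in Y}$ equal to the indicator vector of a stable set. The policies constructed in that proof realize every stable set. So this face projects onto the stable set polytope.

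Lemma 1 holds unchanged for semidefinite formulations. The cited result now gives the bound for large $v$, and decreasing $c$ covers bounded $v$. □

## 6 Conclusions

Generators determine which NACs make a model valid. We have shown that information states determine the size of a model that is tight. For every scenario set, given enough stages and decisions and a bounded number of observations per stage, the dynamic programming formulation is optimal up to a polynomial factor and an arbitrarily small loss in the exponent. For cross products with a fixed number of values per source, its exponent is optimal for every limit on observations. Second-order cone constraints do not change either conclusion.

Two questions remain open. For arbitrary scenario sets with unlimited simultaneous observation, our lower bound is in terms of states and our upper bound is in terms of moves, and these numbers can differ exponentially. Also, our results concern formulations that are exact for a whole class of objectives. They leave open how small a formulation can be if it need only give an approximate bound.

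## Appendix

Here we prove Proposition 2. The notation is independent of the stochastic program. Fix an integer $m\ge6/\varepsilon$ and a prime $p$ with $2m^2\le p\le4m^2$. Put
$$Q=2d(d+p)\ge18,\qquad\Lambda=Q^{6m},\qquad\delta=Q^{-3m^2}=\Lambda^{-m/2}.$$

For a positive integer $\sigma$, a *random vector of scale $\sigma$* is a vector $a=a'+\sigma h$ obtained as follows. Each coordinate of $a'$ is a sum of $d$ uniform random variables on $\{0,\dots,\Lambda\sigma-1\}$. The vector $h$ is uniform on $\{0,\dots,p-1\}^d$. All these choices are independent. For $x\in\{0,1\}^d$ we have
$$0\le a\cdot x\le Q\Lambda\sigma/2.\tag{10}$$

The next lemma says that a random affine function which is small on a noticeable part of a large set is very likely to vanish somewhere on it.

**Lemma 4** *Let $\emptyset\ne X\subseteq\{0,1\}^d$, let $\ell^\circ$ be an affine function with integer coefficients, and let $\ell(y)=\ell^\circ(y)+a\cdot y$, where $a$ is a random vector of scale $\sigma$. Let $E$ be the event that $\ell$ has no zero in $X$, but $|\ell(y)|\le3Q\sigma$ for at least $\delta|X|$ points $y\in X$. Then*
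$$\Pr(E)\le(\Lambda\sigma)^2Q^{14m^2}/|X|.$$

*Proof* We first replace the indicator of $\ell=0$ by a smooth function. We then find several nearby affine functions with no zero in $X$, and compare them by a divided difference.

*Step 1: smoothing.* Write $\mathrm e(z)=\exp(2\pi\mathrm iz)$, $\omega=1/(\Lambda\sigma)$ and $\Omega=\{\xi:\omega<|\xi|\le1/2\}$. The real function $u(z)=\int_{-\omega}^{\omega}\mathrm e(\xi z)\,d\xi$ satisfies $|u^{(m)}|\le2\omega(2\pi\omega)^m$. For integer $z$,
$$\mathbf 1[z=0]-u(z)=\int_\Omega\mathrm e(\xi z)\,d\xi.$$
For $I\subseteq[d]$, let
$$\eta_I(\ell)=\int_\Omega\Big|\sum_{y\in X}\mathrm e(\xi\ell(y))\prod_{i\in I}y_i\Big|\,d\xi.$$

If $V$ is uniform on $\{0,\dots,\Lambda\sigma-1\}$ and $\xi\in\Omega$, then $|\mathbb E\,\mathrm e(\xi V)|\le1/(2\Lambda\sigma|\xi|)\le1/2$. Distinct points $y,y'\in X$ differ by $\pm1$ in some coordinate, so
$$\big|\mathbb E\,\mathrm e\big(\xi(\ell(y)-\ell(y'))\big)\big|\le2^{-d}.$$
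By the Cauchy–Schwarz inequality, $\mathbb E\,\eta_I^2\le|X|+2^{-d}|X|^2\le2|X|$.

Call $\ell$ *regular* if $\eta_I(\ell)\le\omega\Lambda^{-m}|X|$ whenever $|I|\le m^2$. There are at most $Q^{m^2}$ such sets $I$. Markov's inequality gives
$$\Pr(\ell\text{ is not regular})\le2(\Lambda\sigma)^2Q^{13m^2}/|X|.\tag{11}$$
Let $\|f\|$ denote the sum of the absolute values of the coefficients of a polynomial $f$. If $\ell$ is regular, $t$ is an integer and $\deg f\le m^2$, then
$$\Big|\sum_{y\in X}f(y)\big(\mathbf 1[\ell(y)=t]-u(\ell(y)-t)\big)\Big|\le\|f\|\,\omega\Lambda^{-m}|X|.\tag{12}$$

*Step 2: nearby functions.* Fix $a'$, and write $\ell_h$ for the function obtained from a given $h$. Let $H$ be the set of $h$ for which $\ell_h$ is regular and $E$ occurs. We claim that
$$|H|/p^d\le p/(\delta|X|).\tag{13}$$
Since $p/\delta\le Q^{3m^2+1}$, inequalities (11) and (13) together prove the lemma.

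Suppose that (13) fails. Choose $h_0\in H$, and let $Y=\{y\in X:|\ell_{h_0}(y)|\le3Q\sigma\}$, so that $|Y|\ge\delta|X|$. Take $h,h'\in H$ and $y\in Y$ independently and uniformly. The standard estimate for inner products of independent sources (compare [4]) gives
$$\Pr(h\cdot y\equiv h'\cdot y \bmod p)=\frac1p\sum_{k=0}^{p-1}\mathbb E_y\big|\mathbb E_h\,\mathrm e(k\,h\cdot y/p)\big|^2\le\frac1p+\frac{p^d}{|H||Y|}\le\frac2p.$$
Here we used Parseval's identity and the fact that, for each $k\ne0$, the vectors $ky$ are distinct modulo $p$.

Now choose $m$ elements of $H$ independently. Since $\binom m2\cdot\frac2p\le\frac12$, there exist $h_1,\dots,h_m\in H$ such that $h_1\cdot y,\dots,h_m\cdot y$ are pairwise distinct for at least half of the points $y\in Y$.

*Step 3: a divided difference.* Fix an integer $t$ with $|t|\le3Q\sigma$, and put
$$z_0(y)=\frac{\ell_{h_0}(y)-t}{\sigma},\qquad z_j(y)=\frac{\ell_{h_j}(y)}{\sigma}\quad(j\in[m]).$$
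In each difference $z_i-z_j$, the terms coming from $\ell^\circ$ and $a'$ cancel. Hence $\|z_i-z_j\|\le pd+3Q\le4Q$. For $0\le j\le m$, define the Vandermonde cofactor
$$c_j=(-1)^{m-j}\prod_{\substack{0\le i<i'\le m\\ i,i'\ne j}}(z_{i'}-z_i).$$
The polynomial $c_0$ does not depend on $t$. It takes integer values, and it is nonzero on at least half of $Y$.

By the mean value theorem for divided differences, for each $y$ there is a real $\zeta$ such that
$$\sum_{j=0}^mc_j\,u(\sigma z_j)=\frac{\sigma^mu^{(m)}(\zeta)}{m!}\prod_{0\le i<i'\le m}(z_{i'}-z_i).$$
If two of the $z_j$ coincide, both sides are zero. Since $\binom m2+\binom{m+1}2=m^2$, it follows that
$$\Big|\sum_{j=0}^mc_0c_j\,u(\sigma z_j)\Big|\le(4Q)^{m^2}\cdot2\omega(2\pi/\Lambda)^m.\tag{14}$$

Each product $c_0c_j$ has degree at most $m^2$ and satisfies $\|c_0c_j\|\le(4Q)^{m^2}$. Sum (14) over $y\in X$, and use (12) to replace each $u(\sigma z_j)$ by $\mathbf 1[z_j=0]$. For $j\ge1$ this indicator vanishes on $X$, because $h_j\in H$. We obtain
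$$\sum_{y\in X:\ \ell_{h_0}(y)=t}c_0(y)^2\le(4Q)^{m^2}\big(2(2\pi)^m+m+1\big)\omega\Lambda^{-m}|X|\le Q^{3m^2}\omega\Lambda^{-m}|X|=\delta\omega|X|.$$
There are at most $7Q\sigma$ values of $t$. Summing over them gives
$$\delta|X|/2\le|Y|/2\le(7Q/\Lambda)\,\delta|X|.$$
This is impossible since $\Lambda>14Q$, and so (13) holds. □

*Proof of Proposition 2* Let $J$ be the least positive integer with $\delta^J|F|\le1$. Then $\Lambda^J\le\Lambda|F|^{2/m}$. Take independent random vectors $a^{(j)}$ of scale $\Lambda^{j-1}$, for $j\in[J]$, and let $a$ be their sum. Note that $a\in\mathbb Z^d_{\ge0}$.

Fix $X\in\mathcal X$ and an integer $a_0$, and put $\ell(x)=a\cdot x-a_0$. If $\ell$ has no zero in $X$, let $Z(X,a_0)$ be the number of $x\in X$ with $\ell(x)=1$. Otherwise let $Z(X,a_0)=0$. We bound the expectation of this variable.

For $0\le j\le J$, define
$$\ell_j(y)=\sum_{i>j}a^{(i)}\cdot y-a_0,\qquad X_j=\{y\in X:|\ell_j(y)|\le2Q\Lambda^j\}.$$
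By (10), $|\ell-\ell_j|\le Q\Lambda^j$ on the cube. Hence $|\ell|\le3Q\Lambda^{j-1}$ on $X_{j-1}$, and $X_0\subseteq X_1\subseteq\dots\subseteq X_J$. Also $Z(X,a_0)\le|X_0|$.

Suppose that $Z(X,a_0)\ge1$. Then $|X_{j-1}|\ge\delta|X_j|$ for some $j\in[J]$, since otherwise $|X_0|<\delta^J|F|\le1$. For this $j$, the event of Lemma 4 occurs for the set $X_j$ and the scale $\Lambda^{j-1}$, and $Z(X,a_0)\le|X_j|$.

The set $X_j$ does not depend on $a^{(j)}$. For each $j$ we may therefore condition on all the other vectors and apply Lemma 4. Summing over $j$ gives
$$\mathbb E\,Z(X,a_0)\le\sum_{j=1}^J\Lambda^{2j}Q^{14m^2}\le2\Lambda^{2J}Q^{14m^2}.$$

Finally, for every outcome $a$ and every $x\in F$, the choice $a_0=a\cdot x-1$ gives $\ell(x)=1$. By hypothesis, $x$ is then counted in $Z(X,a_0)$ for some $X\in\mathcal X$. By (10), these values of $a_0$ lie in a fixed set of at most $2Q\Lambda^J$ integers. Taking expectations,
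$$|F|\le|\mathcal X|\cdot4Q^{14m^2+1}\Lambda^{3J}\le|\mathcal X|\cdot4Q^{14m^2+18m+1}|F|^{6/m}\le|\mathcal X|\,Q^{24m^2}|F|^{\varepsilon}.$$
Since $m$ and $p$ depend only on $\varepsilon$, we have $Q^{24m^2}\le(2d)^c$ for a suitable $c=c(\varepsilon)$. □
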